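# Dithered Sign Gradient Descent Neurons: Depth-Free ANN-to-SNN Conversion at Bounded Path Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

A converted spiking neural network (SNN) re-encodes every activation in binary spikes, so its latency is expected to grow with depth. We show that the sign gradient descent (signGD) neuron of Oh & Lee (2024) can avoid this growth. We give each neuron (i) a constant step size, (ii) a precomputed initial state, and (iii) one random threshold offset. For any feedforward network of single-operand Lipschitz neurons with path norm $R$ on a box of inputs, the error on each input after a prescribed number $T$ of steps is then $O(R\sqrt{\log(T/\delta)/T})$ with probability $1-\delta$. The constant is independent of depth, width, and input dimension.

We also prove three limits. First, consider conversions in which identical neurons apply identical, independently randomized rules to spike counts. Among these, the rate is optimal for large $T$ and $\delta\le(T+1)^{-2}$. Second, every deterministic binary neuron model needs $\Omega(L/\log L)$ steps for constant error on a depth-$L$ averaging tree of path norm one. Third, no randomized binary neuron model has depth-free latency if max pooling is counted as a unit-gain operation.

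## 1 Introduction

ANN-to-SNN conversion replaces the real-valued activations of a trained artificial neural network (ANN) with spike trains. The length $T$ of these trains determines the latency of the result. Every neuron introduces a discretization error, and later neurons start firing before their inputs have settled. A layer-by-layer analysis therefore gives a bound that grows with depth, even when no layer amplifies its input.

Oh & Lee (2024) interpreted spiking dynamics as an optimizer and designed a neuron that runs signGD toward the value of a chosen nonlinearity. This extends conversion to activations such as GELU. They observed that early and late layers favor different step-size schedules, and they selected schedules by experiment. Their convergence analysis concerns a single integrate-and-fire neuron. It leaves open how much latency the depth of a signGD network costs.

We prove that, at fixed path norm, this cost is bounded. Our results are four-fold.

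1. **Depth-free conversion (Theorem 4.3).** With random threshold offsets, $O((R/\varepsilon)^2\log(R/(\varepsilon\delta)))$ steps give error $\varepsilon$ with probability $1-\delta$ on each input. This covers all feedforward networks of single-operand Lipschitz neurons, including signed weights, skip connections, and non-monotone activations.
2. **A matching rate for count-based neurons (Theorem 5.2).** Suppose identical neurons apply identical, independently randomized rules to spike counts. For large $T$, the error bound is then tight up to a constant when $\delta\le(T+1)^{-2}$, and up to $O(\sqrt{\log T})$ in root mean square.
3. **Randomness is necessary (Theorem 5.3).** Deterministic binary neurons need $\Omega(L/\log L)$ steps on a depth-$L$ averaging tree, whatever their dynamics and neural code.
4. **Max pooling is different (Theorem 5.4).** Adding the binary max neuron of Oh & Lee to unit-gain networks rules out depth-free latency for all randomized binary neurons.

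The main difficulty is in the first result. Unbiased errors in $L$ layers ordinarily add up to order $\sqrt L/T$, and a nonlinearity can turn their variance into bias. We show that both effects saturate as depth grows.

## 2 Related Works

**ANN-to-SNN Conversion.** Layer-wise analyses of conversion error include Rueckauer et al. (2017) and Deng & Gu (2021). Integrate-and-fire neurons also suffer from spikes that fire too early and cannot be withdrawn (Bu et al., 2022; Yan et al., 2026). Oh & Lee (2026) bound the steady-state error of leaky networks by $1/(\tau(1-\gamma))$, for time constant $\tau$ and contraction factor $\gamma<1$. We require no strict contraction.

Exact equivalences between event-driven and rounded networks are known for integer messages (O'Connor & Welling, 2017) and ternary spikes (You et al., 2024). Theorem 4.2 is a binary version of that idea, combined with classical dithering (Gray & Stockham, 1993).

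**Accumulation of rounding errors.** Stochastic rounding commonly reduces the error growth over $n$ operations from $n$ to $\sqrt n$ (Connolly et al., 2021). For neural networks, a recent preprint (arXiv:2612.34793) assumes that pre-activations keep their signs and obtains a deviation bound that grows with depth. Soltanalian (2026) obtains a penalty linear in depth for rounding a residual stream, and avoids it with an error-feedback carry.

Better bounds are known for particular linear processes, such as load balancing (Sauerwald & Sun, 2012) and the heat equation (Croci & Giles, 2023). Paying for rounding variance with a decreasing potential is an idea from the load-balancing literature. We know of no earlier depth-free bound for arbitrary nonlinear networks of bounded path norm.

**Depth-free bounds and finite-state clocks.** Path norms (Neyshabur et al., 2015) and depth-independent bounds (Golowich et al., 2018) are familiar from generalization theory. Aldous & Shepp (1987) proved that an absorption time with $N$ continuous-time phases has squared coefficient of variation at least $1/N$. Our rate lower bound uses a discrete tail version of this phenomenon, which we prove through the standard loop-erasure decomposition (Lawler & Limic, 2010).

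## 3 Preliminaries

A *network* is a finite acyclic graph of neurons, numbered in topological order, with one output neuron $o$. An input neuron has activation $A_i(x)=x_i\in[x_i^0-R_i,\,x_i^0+R_i]$. Every other neuron is *single-operand*:

$$A_i(x)=f_i\Big(\sum_{j<i}W_{ij}A_j(x)+b_i\Big),\qquad R_i=K_i\sum_{j<i}|W_{ij}|R_j,\tag{1}$$

where $f_i:\mathbb R\to\mathbb R$ is $K_i$-Lipschitz. We call $R_i$ the *radius* of neuron $i$ and $R=R_o$ the *path norm*. Neurons of radius zero are constant and can be absorbed into biases, so we assume $R_i>0$. The depth $L$ is the largest number of neurons on a directed path.

Let $\mathbb H(v)=\mathbf 1[v\ge0]$. The signGD neuron of Oh & Lee (2024), with objective $\mathcal L$ and decoded input $\tilde x(t)$, follows

$$s(t)=\mathbb H\big(\partial_y\mathcal L(y(t-1);\tilde x(t))\big),\qquad y(t)=y(t-1)-\eta(t)\,(2s(t)-1).$$

Only the bit $s(t)$ is transmitted, and receivers reconstruct $y(t)$ from it. As in their work, internal states are real numbers and spikes pass through all layers within one time step.

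Two of our lower bounds hold in a much wider model. In a *deterministic spiking protocol*, each neuron emits one bit per step. Its bit at step $t$ is any function of its presynaptic bits up to and including step $t$, or of $x_i$ for an input neuron. The estimate is any function of the $T$ bits of the output neuron. These functions may depend on $T$ and on the whole network. A *randomized spiking protocol* is an input-independent distribution over deterministic ones.

## 4 Rounding Model of Neuronal Dynamics

### 4.1 Theoretical Analysis

**Definition 4.1 (Dithered signGD conversion).** Fix an even $T\ge2$. Neuron $i$ uses the step size $\eta_i=R_i/T$ and starts at $y_i(0)=A_i(x^0)$. It draws one offset $\xi_i$, uniform on $(-\eta_i,\eta_i)$ and independent of the others. Its target is

$$z_i(t)=\begin{cases}x_i^0+\frac tT(x_i-x_i^0)&\text{for an input neuron},\\ f_i\big(\sum_jW_{ij}y_j(t)+b_i\big)&\text{otherwise},\end{cases}$$

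and it runs signGD on $\frac12(y-z_i(t)-\xi_i)^2$:

$$s_i(t)=\mathbb H\big(y_i(t-1)-z_i(t)-\xi_i\big),\qquad y_i(t)=y_i(t-1)-\eta_i(2s_i(t)-1).\tag{2}$$

The conversion needs one forward pass at $x^0$ and one pass for the radii. It adds no neurons and uses no calibration data.

The *stochastic rounding* of $z$ to a grid is the random variable with mean $z$ supported on the two adjacent grid points. It equals $z$ when $z$ lies on the grid.

**Theorem 4.2.** In the dithered conversion, conditionally on the offsets of all earlier neurons, $y_i(T)$ is the stochastic rounding of $z_i(T)$ to $A_i(x^0)+2\eta_i\mathbb Z$. (Proof at B.1)

The SNN at time $T$ is therefore exactly the ANN with stochastically rounded activations. The order in which spikes arrive causes no further error.

#### 4.1.1 Error Analysis

**Theorem 4.3.** For every network (1), every input $x$ in its box, every even $T\ge2$, and every $\delta\in(0,1)$, the dithered conversion satisfies

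$$\Pr\left[\,|y_o(T)-A_o(x)|>51R\sqrt{\frac{\ln(2T/\delta)}{T}}\,\right]\le\delta.$$

Its root-mean-square error is at most

$$R\cdot\min\left\{\frac{\sqrt L}{T},\;51\sqrt{\frac{\ln 2T}{T}}\right\}.$$

(Proof at B.2–B.4)

**Corollary 4.4.** In the setting of Theorem 4.3: (Proof at B.4)

- **(Latency)** For $0<\varepsilon\le R$ and $\delta\le1/2$, some $T=O((R/\varepsilon)^2\log(R/(\varepsilon\delta)))$ gives error at most $\varepsilon$ with probability $1-\delta$.
- **(Unit gain)** If the input radii are at most $1$ and $K_i\sum_j|W_{ij}|\le1$ for every other neuron, then $R\le1$ at every depth.
- **(Residual networks)** Consider $n$ blocks $v\mapsto v+\frac1nV_\ell f(W_\ell v+b_\ell)$, with $f$ coordinatewise 1-Lipschitz and $\|V_\ell\|_\infty\|W_\ell\|_\infty\le\gamma$. If the input radii are at most $1$, then $R\le e^\gamma$. This holds with the residual stream re-encoded in spikes after every block.
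- **(Frozen offsets)** For any distribution of inputs on the box, some fixed choice of offsets meets the root-mean-square bound over that distribution.

### 4.2 Interpretation

Two budgets explain the saturation. First, all grids coincide after centering and rescaling. A neuron then needs to round only if it shrinks a value or mixes unequal values. Both actions lower the expected maximum of two activation magnitudes sampled along independent backward paths from the output. This bounded potential pays for the variance of the whole network.

Second, rounding increases the expected absolute error only when the computed and true values share a grid cell. This is rare once the bias is large. A union bound over layers would still bring depth back. We instead compare the computed value with a grid point near the true value. Along a random backward path, this point needs to change only $O(T^2)$ times in expectation.

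## 5 Limits of Depth-Free Conversion

### 5.1 Single-operand Nonlinearities

For an integer $N$, consider the ReLU chain

$$A_0=x\in[-1,1],\qquad A_\ell=\mathrm{ReLU}\Big(A_{\ell-1}-\frac1{8N}\Big).\tag{3}$$

Its non-input neurons are identical. Each has radius $1$ and activation $0$ at $x^0=0$.

**Definition 5.1 ($N$-state conversion).** A conversion of (3) is *$N$-state* if, on input $x=1$, neuron $\ell$ has decoded value $d(S_\ell)$. Here $(S_\ell)$ is a time-homogeneous Markov chain on at most $N$ states and $d$ is a fixed function.

For example, suppose identical neurons use identical, independently randomized rules and are decoded from their spike counts by a common function. Suppose also that the law of each count depends on upstream spikes only through the preceding count. Then the conversion is $(T+1)$-state. The rule may be biased and its levels may be unevenly spaced. By Theorem 4.2, the dithered conversion is of this kind.

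**Theorem 5.2.** There are absolute constants $c>0$ and $N_0$ with the following property. For every $N\ge N_0$ and every $N$-state conversion of (3), the errors $e_\ell=d(S_\ell)-A_\ell(1)$ satisfy

$$\max_{\ell\le8N}\mathbb E\,e_\ell^2\ge\frac{c^2}{N}.$$

Moreover, for every $0<\delta\le N^{-2}$,

$$\max_{\ell\le8N}\Pr\left[\,|e_\ell|>c\min\left\{1,\sqrt{\frac{\ln(1/\delta)}N}\right\}\right]>\delta.$$

(Proof at B.5)

With $N=T+1$, the second bound matches Theorem 4.3 up to a constant factor whenever $\ln(1/\delta)\le T$. The next theorem places no restriction on the neural code.

**Theorem 5.3.** Consider a complete binary tree with inputs in $[-1,1]$ at its leaves, in which each inner neuron averages its two children. Its path norm is $1$. If its height is at least $2T\lceil\log_2 8T\rceil$, then every deterministic $T$-step spiking protocol has error at least $7/8$ on some input. (Proof at B.6)

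On these trees, constant accuracy takes $O(1)$ steps with random offsets and $\Omega(L/\log L)$ steps without randomness. In particular, the guarantee of Theorem 4.3 cannot hold for all inputs simultaneously.

### 5.2 Multi-operand Nonlinearities

Oh & Lee also construct a neuron for $\max(v_1,v_2)$. This function is nonexpansive in the sup norm, so one might hope to assign it the radius $\max(R_1,R_2)$. No neuron model makes Theorem 4.3 true under that convention.

**Theorem 5.4.** For every $T$ there is a finite network with the following properties. (Proof at B.7)

- It consists of binary averages and binary maxima of signed activations, and all activations lie in $[-1,1]$.
- Every randomized $T$-step spiking protocol has, on some input, error at least $3/4$ with probability at least $1/3$.

Theorem 4.3 does apply after rewriting $\max(v_1,v_2)=\frac12(v_1+v_2)+\frac12|v_1-v_2|$ with single-operand neurons. The resulting radius is $R_1+R_2$.

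## 6 Conclusion

A signGD neuron with a constant step size, a matched initial state, and a random offset performs stochastic rounding with no waiting between layers. For single-operand Lipschitz networks, its error is bounded in terms of path norm and latency alone. Deterministic binary neurons admit no such worst-case bound that vanishes as $T$ grows. Among identical count-based neurons, the high-confidence rate is optimal.

## Appendix A. Discussions & Future Works

**Practical scope.** These are worst-case theorems, and we report no experiments. The constants are not optimized, and the path norms of trained networks can be very large. The bound therefore does not predict accuracy at the small values of $T$ used in practice. The horizon $T$ must be known in advance.

**Remaining gaps.** We do not know whether the factor $\sqrt{\log T}$ is needed in root mean square. Theorem 5.2 also does not exclude a faster depth-free rate for codes that exploit spike timing, or for rules tailored to a neuron's position.

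## Appendix B. Mathematical Proofs

### B.1 Proof of Theorem 4.2

By (1), $|z_i(t)-z_i(t-1)|\le K_i\sum_j|W_{ij}|\eta_j=\eta_i$. The same bound holds for input neurons. Also $z_i(0)=y_i(0)$.

We claim that $e(t)=y_i(t)-z_i(t)-\xi_i$ lies in $[-\eta_i,\eta_i)$. This is true at $t=0$. If it is true at $t-1$, then

$$g=y_i(t-1)-z_i(t)-\xi_i\in[-2\eta_i,2\eta_i).$$

By (2), $e(t)=g-\eta_i$ if $g\ge0$, and $e(t)=g+\eta_i$ otherwise. The claim follows.

Put $Y_i=(y_i(T)-A_i(x^0))/(2\eta_i)$, and define $Z_i$ from $z_i(T)$ in the same way. Since $T$ is even, $Y_i$ is an integer. The claim gives

$$Y_i=\Big\lceil Z_i-\Big(\frac12-\frac{\xi_i}{2\eta_i}\Big)\Big\rceil.$$

The inner bracket is uniform on $(0,1)$ and independent of the earlier offsets, which determine $Z_i$. This is stochastic rounding. ∎

**Normalization.** Let $m=T/2$, and let $h_i$ be the pre-activation of neuron $i$ at $x^0$. Set

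$$a_i=\frac{A_i(x)-A_i(x^0)}{2\eta_i},\qquad w_{ij}=\frac{K_iW_{ij}R_j}{R_i},\qquad \varphi_i(v)=\frac{f_i(h_i+2\eta_iv/K_i)-f_i(h_i)}{2\eta_i}.$$

For the analysis, add a source with $Y_0=a_0=m$. Give each input neuron the single weight $w_{i0}=1$ and the function $\varphi_i(v)=a_iv/m$. Then, for all neurons $i=1,\dots,n$,

$$U_i=\sum_{j<i}w_{ij}Y_j,\quad Z_i=\varphi_i(U_i),\qquad u_i=\sum_{j<i}w_{ij}a_j,\quad a_i=\varphi_i(u_i).$$

Here $\sum_j|w_{ij}|=1$, and $\varphi_i$ is 1-Lipschitz with $\varphi_i(0)=0$. The variable $Y_i$ is the stochastic rounding of $Z_i$ to $\mathbb Z$. All these quantities lie in $[-m,m]$.

### B.2 Depth-free concentration

**Lemma B.1.** Let $V=g(\sum_jv_jY_j)$, where $g$ is 1-Lipschitz and $\sum_j|v_j|=1$. For every $r\ge0$,

$$\Pr[\,|V-\mathbb EV|\ge r\,]\le2e^{-r^2/(24m)}.$$

In particular, this holds for each $U_i$, $Z_i$, and $Y_i$.

*Proof.* Define probability vectors $\pi^k$ on $\{0,\dots,k\}$ by

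$$\pi^n_j=|v_j|,\qquad \pi^{k-1}_j=\pi^k_j+\pi^k_k|w_{kj}|\quad(j<k).$$

**Influence.** For integers $y_0,\dots,y_k\in[-m,m]$, let $G_k(y)$ be the expectation of $V$ when the remaining neurons are run from these values. We claim that

$$|G_k(y)-G_k(y')|\le\sum_{j\le k}\pi_j^k|y_j-y'_j|.\tag{4}$$

This holds for $k=n$. To obtain $G_{k-1}$, interpolate $G_k$ linearly in its last coordinate and evaluate that coordinate at $\varphi_k(\sum_jw_{kj}y_j)$. Interpolation preserves (4), and substitution gives (4) for $k-1$.

Let $M_k=G_k(Y_0,\dots,Y_k)$. This is a martingale from $\mathbb EV$ to $V$. Condition on $Y_0,\dots,Y_{k-1}$. Then $|Y_k|=\lfloor|Z_k|\rfloor+B$, where $B$ is Bernoulli with mean $p=|Z_k|-\lfloor|Z_k|\rfloor$. Put $X=\pi_k^k(B-p)$. By (4),

$$M_k-M_{k-1}=\beta X\tag{5}$$

for some $\beta\in[-1,1]$ determined by the past.

**Potential.** For a probability measure $\mu$ on $\{0,\dots,m\}$ with tail $F(c)=\mu([c,m])$, define

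$$\Phi(\mu)=\iint\max(v,v')\,d\mu(v)\,d\mu(v')=\sum_{c=1}^m\big(2F(c)-F(c)^2\big).$$

Let $\mu_k$ put mass $\pi_j^k$ at $|Y_j|$ for each $j\le k$. Let $\bar\mu$ be its conditional mean given the past. For an integer $c\ge0$, the function $\max(\cdot,c)$ is increasing, convex, and affine between integers. Hence, conditionally on the past,

$$\mathbb E\max(|Y_k|,c)=\max(|Z_k|,c)\le\sum_j|w_{kj}|\max(|Y_j|,c).$$

Thus $\int\max(v,c)\,d\bar\mu\le\int\max(v,c)\,d\mu_{k-1}$. Applying this in each argument of the double integral gives $\Phi(\bar\mu)\le\Phi(\mu_{k-1})$.

The tails of $\mu_k$ and $\bar\mu$ can differ only at $c=\lfloor|Z_k|\rfloor+1$, where they differ by $X$. Therefore

$$\Phi(\mu_k)-\Phi(\mu_{k-1})\le\gamma X-X^2\tag{6}$$

for some $\gamma\in[0,2]$ determined by the past.

**Exponential moment.** Let $|\lambda|\le1/8$ and $\theta=\lambda\beta+4\lambda^2\gamma$. Then $|\theta|\le2|\lambda|\le1/4$. By (5) and (6), the increment of $\lambda M_k+4\lambda^2\Phi(\mu_k)$ is at most $\theta X-\theta^2X^2$.

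We have $e^{v-v^2}\le1+v$ for $|v|\le1/2$, and $X$ has conditional mean zero. So $\exp(\lambda M_k+4\lambda^2\Phi(\mu_k))$ is a supermartingale. Since $\Phi(\mu_0)=m$ and $\Phi(\mu_n)\ge0$,

$$\mathbb Ee^{\lambda(V-\mathbb EV)}\le e^{4\lambda^2m}.$$

For $r\le2m$, take $\lambda=\pm r/(16m)$. Each tail is then at most $e^{-3r^2/(64m)}\le e^{-r^2/(24m)}$. For $r>2m$, the event is empty. ∎

### B.3 Depth-free bias

**Lemma B.2.** For every neuron, $|\mathbb EY_i-a_i|\le22\sqrt{T\ln2T}$.

*Proof.* Set

$$r=6\sqrt{T\ln2T},\qquad \rho=\frac1{32m^3},\qquad \kappa=10m\rho,\qquad \Gamma=3r+4.$$

Then $3m^2\kappa<1$. By Lemma B.1, each $U_i$ and each $Z_i$ deviates from its mean by at least $r$ with probability at most $\rho$.

**Anchors.** For integers $c$, define intervals

$$C_0=[-2,2],\qquad C_c=[c+1,c+2],\qquad C_{-c}=-C_c\quad(c\ge1).$$

Put $q(a,c)=\operatorname{dist}(a,C_c)^2$. Call $c$ an *anchor* of $a$ if $q(a,c)\le1$. We use three facts.

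- Every $a$ has an anchor with $q(a,c)=0$.
- Every anchor of $a$ lies between $0$ and $a$, and satisfies $|a-c|\le3$.
- The function $q(a,c)-a^2=\min_{p\in C_c}(p^2-2ap)$ is concave in $a$. If $c\ge0$, it is nonincreasing on $a\ge0$.

**The invariant.** For a random variable $Y$ and a number $a$, both in $[-m,m]$, define

$$\Psi(Y,a)=(m^2-a^2)+(m-|a|)+(m-\mathbb E|Y|),$$

$$D(Y;s,c)=2\,\mathbb E\big(s(c-Y)\big)_+.$$

Note that $0\le\Psi\le3m^2$. Call $(Y,a)$ *good* if, for all $s\in\{\pm1\}$ and $c\in\mathbb Z$,

$$s(\mathbb EY-a)+\min\{D(Y;s,c),\kappa\}\le\Gamma+\kappa\big(\Psi(Y,a)+q(a,c)\big).\tag{7}$$

Choosing an anchor with $q=0$ gives

$$s(\mathbb EY-a)\le\Gamma+\kappa\Psi(Y,a).\tag{8}$$

The right side is at most $3r+5\le22\sqrt{T\ln2T}$. It therefore suffices to show that every $(Y_i,a_i)$ is good.

We need only verify (7) when

$$s(\mathbb EY-a)>3r+3\quad\text{and}\quad c\text{ is an anchor of }a.\tag{9}$$

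If the first condition fails, the left side of (7) is at most $\Gamma$. Once (7) is known for anchors, it follows for other $c$ from (8) and $q>1$.

Goodness is preserved by $(Y,a)\mapsto(-Y,-a)$. The source is good because its bias is zero. We now show that each stage of a neuron preserves goodness.

**Integration.** After absorbing the signs of the weights, write $U=\sum_jp_jY_j$ and $u=\sum_jp_ja_j$. Here $p$ is a probability vector and each $(Y_j,a_j)$ is good.

Assume (9) for $(U,u)$. On the event $E=\{s(c-U)>0\}$, we have $s(\mathbb EU-U)>r$. Thus $\Pr[E]\le\rho$. Since $|c-Y_j|\le2m$ and $4m\rho\le\kappa$,

$$D(U;s,c)=\sum_jp_j\,2\,\mathbb E[\mathbf 1_E\,s(c-Y_j)]\le\sum_jp_j\min\{D(Y_j;s,c),\kappa\}.$$

Average (7) over $j$, with the same $s$ and $c$. Concavity of $q(a,c)-a^2-|a|$, together with $\mathbb E|U|\le\sum_jp_j\mathbb E|Y_j|$, gives (7) for $(U,u)$.

**Nonlinearity.** Let $(U,u)$ be good, $Z=\varphi(U)$, and $a=\varphi(u)$. By reflecting the input and output of $\varphi$, we may assume $u\ge a\ge0$. Assume (9) for $(Z,a)$. Then $0\le c\le a$.

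Put $\Delta=u-a$ and $\Delta'=\mathbb E|U|-\mathbb E|Z|$. Both are nonnegative, since $|\varphi(v)|\le|v|$. The third fact about anchors gives

$$\Psi(Z,a)+q(a,c)\ge\Psi(U,u)+q(u,c)+\Delta+\Delta'.\tag{10}$$

Let $G=\{|U-\mathbb EU|<r,\ |Z-\mathbb EZ|<r\}$. Then $\Pr[G^c]\le2\rho\le1/16$. On $G$,

$$|U-u|\ge s(Z-a)>2r+3.$$

Since $G$ is nonempty, $|\mathbb EU-u|>r+3$. Let $s'$ be the sign of $\mathbb EU-u$. Then $s'(U-u)>3$ on $G$. Define

$$J_Z=|Z-c|+s(c-a)=s(Z-a)+2(s(c-Z))_+,$$

$$J_U=|U-c|+s'(c-u)=s'(U-u)+2(s'(c-U))_+.$$

The left side of (7) for $(Z,a)$ is at most $\mathbb EJ_Z$. On $G$,

$$J_Z=s(Z-a)\le s'(U-u)\le J_U.\tag{11}$$

*Case 1: $c$ is not an anchor of $u$.* We have $J_Z-s'(U-u)\le5m$ everywhere. By (11) and (8),

$$\mathbb EJ_Z\le s'(\mathbb EU-u)+10m\rho\le\Gamma+\kappa\big(\Psi(U,u)+1\big).$$

Since $q(u,c)>1$, inequality (10) proves (7).

*Case 2: $c$ is an anchor of $u$.* The event $s'(c-U)>0$ implies $|U-\mathbb EU|>r$. Hence $D(U;s',c)\le4m\rho\le\kappa$, and goodness of $(U,u)$ gives

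$$\mathbb EJ_U\le\Gamma+\kappa\big(\Psi(U,u)+q(u,c)\big).$$

By (10), it remains to prove that $\mathbb E(J_Z-J_U)\le\kappa(\Delta+\Delta')$.

The Lipschitz property gives $c-\Delta=a-(u-c)\le\varphi(c)\le c$. So $|Z-c|\le|U-c|+\Delta$, and everywhere

$$J_Z-J_U\le\Delta+\chi,\qquad\text{where }\chi=s'(u-c)-s(a-c).$$

We bound the number $\chi$ according to the signs.

- If $s=s'$, then $\chi\le\Delta$.
- If $s=1$ and $s'=-1$, then $\chi\le0$.
- If $s=-1$ and $s'=1$, then $\chi\le\min\{6,u+a\}$. On $G$, we have $U>u+3$ and $Z<a-3$. If $Z\ge0$, this gives $|U|-|Z|>6$. If $Z<0$, then $a-Z\le U-u$ gives $|U|-|Z|\ge u+a$. Thus $\Delta'\ge\Pr[G]\min\{6,u+a\}$, and $\chi\le2\Delta'$.

In all three cases, $J_Z-J_U\le2(\Delta+\Delta')$. By (11), the difference is nonpositive on $G$. Therefore

$$\mathbb E(J_Z-J_U)\le4\rho(\Delta+\Delta')\le\kappa(\Delta+\Delta').$$

**Rounding.** The functions $v$, $|v|$, and $(s(c-v))_+$ are affine between consecutive integers. Stochastic rounding preserves their expectations. It therefore leaves both sides of (7) unchanged.

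Induction in topological order completes the proof. ∎

### B.4 Proofs of Theorem 4.3 and Corollary 4.4

By Lemmas B.1 and B.2, with probability at least $1-\delta$,

$$|Y_o-a_o|\le22\sqrt{T\ln2T}+\sqrt{12T\ln(2/\delta)}.$$

Multiply by $2\eta_o=2R/T$ and use $44+2\sqrt{12}<51$. This proves the tail bound.

Integrating Lemma B.1 gives $\operatorname{Var}Y_o\le24T$. The mean squared error is thus at most

$$\frac{R^2(44^2\ln2T+96)}T\le\frac{51^2R^2\ln 2T}T.$$

Rounding is conditionally unbiased and has variance at most $1/4$. By Jensen's inequality,

$$\mathbb E(Y_i-a_i)^2\le\sum_j|w_{ij}|\,\mathbb E(Y_j-a_j)^2+\tfrac14.$$

Hence $\mathbb E(Y_o-a_o)^2\le L/4$, which gives the bound $R\sqrt L/T$.

For the corollary, the first item follows by solving the tail bound for $T$. The second follows from (1). In the third, each block multiplies the largest radius by at most $1+\gamma/n$. The fourth follows by exchanging the expectations over inputs and offsets. ∎

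### B.5 Proof of Theorem 5.2

**Lemma B.3.** Let $\tau\in\{0,1,\dots,\infty\}$ be the hitting time of an absorbing state in a time-homogeneous Markov chain with at most $N$ other states. For $0<\omega\le N/2$,

$$\Pr[\,|\tau-4N|>\omega\,]\ge\tfrac1{100}e^{-512\omega^2/N}.$$

*Proof.* Split a finite trajectory at its last visit to the initial state $v_1$, then at its last visit to the following state $v_2$, and so on. This writes it uniquely as a self-avoiding path $v_1,\dots,v_k$ followed by absorption, with a closed walk inserted at each $v_i$ that avoids $v_1,\dots,v_{i-1}$. Here $k\le N$.

Trajectory probabilities factor over these pieces. Conditionally on $\tau<\infty$ and on the path, the lengths of the closed walks are therefore independent. Let $F_i$ be the generating function of first returns to $v_i$ that avoid $v_1,\dots,v_{i-1}$. The conditioning event has positive probability, so $F_i(1)<1$. The $i$-th length has generating function

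$$\frac{1-F_i(1)}{1-F_i(z)}=\exp\sum_{j\ge1}\frac{F_i(z)^j-F_i(1)^j}{j}.$$

Thus, conditionally, $\tau=k+X$, where $X$ is compound Poisson with positive integer jumps. Put $\mu=4N-k\ge3N$. Since $\tau=\infty$ also counts as a deviation, it suffices to prove the stated bound for $\Pr[|X-\mu|>\omega]$. We may assume that this probability is below $0.01$.

Let $X'$ be the sum of the jumps of size at most $2\omega$. Write $X-X'$ as the sum of the first $M$ terms of an i.i.d. sequence of larger jumps, with $M$ Poisson. Given $X'$ and that sequence, at most one value of $M$ makes $|X-\mu|\le\omega$. So $M$ has an atom above $0.99$. A Poisson atom at a positive integer is at most $1/e$, so this atom is at zero. Consequently,

$$\Pr[X'\ge\mu-\omega]\ge0.98,\qquad \mu':=\mathbb EX'\ge2N.$$

Let $\alpha=32\omega/\mu'$. Let $X^+$ be an independent compound Poisson variable whose jump intensities are $\alpha$ times those of $X'$. It has mean $32\omega$ and variance at most $64\omega^2$. Chebyshev's inequality gives $\Pr[X^+\le2\omega]\le64/900$. Hence

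$$\Pr[X'+X^+>\mu+\omega]\ge0.9.$$

Let $\Lambda\le\mu'$ be the expected number of jumps of $X'$. The variable $X'+X^+$ has the same jump law and a Poisson number of jumps with mean $(1+\alpha)\Lambda$. The likelihood ratio of this count to the original one has second moment $e^{\alpha^2\Lambda}$. By Cauchy–Schwarz,

$$\Pr[X>\mu+\omega]\ge\Pr[X'>\mu+\omega]\ge0.81\,e^{-\alpha^2\mu'}\ge0.81\,e^{-512\omega^2/N}.\qquad∎$$

We now prove the theorem. For $\ell\le8N$, we have $A_\ell(1)=1-\ell/(8N)$. Call a state $S$ *low* if $d(S)\le1/2$.

**(Tail bound)** Let $1/N\le\varepsilon\le1/18$, and let $\tau$ be the first $\ell$ for which $S_\ell$ is low. If $|e_\ell|\le\varepsilon$ for all $\ell\le8N$, then $|\tau-4N|\le8N\varepsilon+1\le9N\varepsilon$. Lemma B.3 and a union bound give

$$\max_{\ell\le8N}\Pr[|e_\ell|>\varepsilon]\ge\frac{e^{-CN\varepsilon^2}}{900N},\qquad C=512\cdot81.$$

Take $\varepsilon=\min\{1/18,\sqrt{\ln(1/\delta)/(4CN)}\}$. For large $N$ and $\delta\le N^{-2}$, this is at least $1/N$. The right side is then at least $\delta^{3/4}/900$, which exceeds $\delta$ for large $N$.

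**(Mean square)** Suppose $\mathbb Ee_\ell^2\le c^2/N$ for all $\ell\le8N$. Let $g=\lceil\sqrt N\rceil$. At each visit to a low state, send the chain to an absorbing state with independent probability $p=1/(cg)$. For large $N$, we have $p\le1$. Let $\tau$ be the absorption time.

By Chebyshev's inequality, for $1\le j\le4N$, each of the events "$S_{4N-j}$ is low" and "$S_{4N+j}$ is not low" has probability at most $64c^2g^2/j^2$.

Absorption from an index below $4N-g$ therefore has probability at most

$$p\sum_{j>g}\frac{64c^2g^2}{j^2}\le64c.$$

By Markov's inequality, at least half of the $g$ states $S_{4N+g},\dots,S_{4N+2g-1}$ are low, except with probability $128c^2$. Thus

$$\Pr[|\tau-4N|>2g]\le64c+128c^2+e^{-1/(2c)}.$$

For large $N$, Lemma B.3 with $\omega=2g$ bounds the left side below by a positive absolute constant. A sufficiently small $c$ gives a contradiction. ∎

### B.6 Proof of Theorem 5.3

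The next lemma follows the classical induction for products of certificate sizes in read-once formulas.

**Lemma B.4.** Let $F:\{0,1\}^n\to\{0,1\}$ be a read-once formula with arbitrary gates of arity at most two. There are inputs $v\le v'$, ordered coordinatewise, that differ in at least $n-\sqrt n$ places and satisfy $F(v)=F(v')$.

*Proof.* Let $\alpha$ be the least number of zeros in an input with value $F(\mathbf0)$. Let $\beta$ be the least number of ones in an input with value $F(\mathbf1)$. It suffices to prove $\alpha\beta\le n$, since then $\min(\alpha,\beta)\le\sqrt n$.

This is clear for $n=1$. It is also clear when $F(\mathbf0)=F(\mathbf1)$, because then $\alpha=0$. Otherwise, absorb unary gates into their neighbors, and let the two top subformulas have parameters $(\alpha_1,\beta_1)$ and $(\alpha_2,\beta_2)$. We always have $\alpha\le\alpha_1+\alpha_2$ and $\beta\le\beta_1+\beta_2$.

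The value $F(\mathbf0,\mathbf1)$ equals either $F(\mathbf0,\mathbf0)$ or $F(\mathbf1,\mathbf1)$. Accordingly, $\alpha\le\alpha_1$ or $\beta\le\beta_2$. In the same way, $F(\mathbf1,\mathbf0)$ gives $\alpha\le\alpha_2$ or $\beta\le\beta_1$. In each of the four combinations,

$$\alpha\beta\le\alpha_1\beta_1+\alpha_2\beta_2\le n,$$

where the last inequality is the induction hypothesis. ∎

Fix a deterministic protocol and let $k=2\lceil\log_28T\rceil$. We prove by induction on $t\le T$ that every neuron of height at least $kt$ has two assignments of $\pm1$ to its leaves such that (i) its first $t$ spikes agree and (ii) its activations differ by at least $2(1-2^{-k/2})^t$.

For $t=0$, use the two constant assignments. For the induction step, take a neuron of height at least $k(t+1)$ and consider its $2^k$ descendants $k$ levels below. Restrict each descendant to its two assignments, labeled $0$ and $1$ in increasing order of activation. Their leaf sets are disjoint, so the labels can be chosen freely.

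The first $t$ spikes of these descendants, and of all neurons above them in the subtree, do not depend on the labels. Spike $t+1$ of each neuron above them is therefore a fixed function of spike $t+1$ of its two children. So spike $t+1$ at the top is a read-once formula in the labels. Lemma B.4 supplies the required pair.

At $t=T$, the root has two inputs with identical spike trains whose activations differ by at least

$$2\Big(1-\frac1{8T}\Big)^T\ge\frac74.\tag{12}$$

Any decoder errs by at least $7/8$ on one of them. ∎

### B.7 Proof of Theorem 5.4

We amplify (12) with the standard parity argument. Take the averaging tree of height $h=2T\lceil\log_28T\rceil$. For $\sigma=\pm1$, let $\mathcal X_\sigma$ be the set of $\pm1$ leaf assignments whose root activation $A$ satisfies $\sigma A\ge3/4$.

By (12), every deterministic protocol gives the same root spike train to some member of $\mathcal X_{+1}$ and some member of $\mathcal X_{-1}$. Under the uniform distributions on these two sets, the laws of the root spike train thus have total variation distance at most $1-2^{-2^h}$.

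Take $n$ disjoint copies of the tree. Combine their roots by a binary tree of gates

$$P(a,b)=\max\big(-\max(-a,-b),\,-\max(a,b)\big).$$

Each gate uses three binary max neurons and equals $\operatorname{sgn}(ab)\min(|a|,|b|)$.

Draw independent uniform signs $\sigma_1,\dots,\sigma_n$. Give copy $j$ an independent uniform input from $\mathcal X_{\sigma_j}$. The network output has sign $\prod_j\sigma_j$ and magnitude at least $3/4$.

Fix a deterministic protocol, and let $\Pi_j$ be the root spike train of copy $j$. The pairs $(\sigma_j,\Pi_j)$ are independent. The sign $\hat\sigma\in\{\pm1\}$ of the estimate, with zero counted as positive, is a function of $\Pi_1,\dots,\Pi_n$. Hence

$$\Big|\mathbb E\Big[\hat\sigma\prod_j\sigma_j\Big]\Big|\le\prod_j\mathbb E\big|\mathbb E[\sigma_j\mid\Pi_j]\big|\le\big(1-2^{-2^h}\big)^n.$$

Choose $n$, depending only on $T$, so that the right side is at most $1/3$. The estimate then has the wrong sign with probability at least $1/3$, and in that event its error is at least $3/4$.

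This holds for every deterministic protocol under one fixed input distribution. Averaging over a randomized protocol therefore yields a fixed input with the same failure bound. ∎
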